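# Learning skew-symmetric tensors of low Grassmann rank and arbitrary order from measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a unit tensor in $\wedge^d\mathbb C^n$ that is accessible only through measurements, that is, by sampling its squared coordinates in orthonormal bases of our choice. For fixed $r$ and $\epsilon$, the algorithm takes time polynomial in $n$, with an exponent that does not depend on the order $d$. With high probability, and up to a global phase, its error exceeds that of the best approximation of Grassmann rank $r$ by at most $\epsilon$. No genericity or conditioning is assumed. The output is an explicit sum of polynomially many elementary tensors, in general more than $r$. For sums of unit elementary tensors whose coefficients have $\ell^1$-norm at most $\xi$, the time is quasi-polynomial in $n$, $\xi$, and $1/\epsilon$, whatever the number of terms. The proof combines a search for reference subspaces with a dimension-free structure theorem for tensors of low Grassmann rank.

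## 1 Introduction

Let $V=\mathbb C^n$ with $n\ge2$. A nonzero tensor $v_1\wedge\dots\wedge v_d$ is called *elementary*. The *Grassmann rank*, or *Gr-rank*, of $T\in\wedge^dV$ is the least number of elementary tensors that sum to $T$. An orthonormal basis $e_1,\dots,e_n$ of $V$ induces an orthonormal basis $(e_J)$ of $\wedge^dV$, indexed by the $d$-subsets $J$ of $[n]$.

A tensor of Gr-rank $r$ has at most $rdn$ parameters, but it has $\binom nd$ coordinates. When $d$ is proportional to $n$, no efficient algorithm can read them all. This article asks whether such a tensor can nevertheless be recovered, and whether this remains possible when it is only approximately of low Gr-rank.

We use the following access to a unit tensor $T$. In one *measurement*, the algorithm chooses an orthonormal basis of $V$ and receives a subset $J$ with probability $|\langle e_J,T\rangle|^2$. Measurements determine $T$ at most up to a global phase.

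### Connection to applications

A unit tensor in $\wedge^dV$ is a pure state of $d$ fermions in $n$ orbitals. Elementary tensors are Slater determinants, and the Gr-rank is the Slater rank. A measurement rotates the orbitals of one copy of the state and records which ones are occupied. Our problem is therefore tomography of superpositions of few, possibly nonorthogonal, Slater determinants with many particles.

### Related decompositions

Let $P$ be an orthogonal projector of rank $d$, and choose an orthonormal basis whose first $d$ vectors span its range. The *number of excitations* of $e_J$ relative to the *reference* $P$ is the size of the symmetric difference $J\triangle[d]$. Let $\mathcal V_L(P)$ be the span of the $e_J$ with at most $L$ excitations. For $T\in\wedge^dV$, define

$$
\nu_L(T)=\inf\Big\{\sum_i\|T_i\| \;:\; T=\sum_iT_i,\quad T_i\in\mathcal V_L(P_i)\cap\wedge^dV,\quad \operatorname{rank}P_i=d\Big\}.
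$$

This is a norm. The norm $\nu_0$ is the nuclear norm with respect to elementary tensors, whose square is called the *extent* in quantum information. For $L>0$, these decompositions are multireference configuration interaction expansions with nonorthogonal references.

### Related algorithms

Vannieuwenhoven [1] used the chiseling framework of Brooksbank, Kassabov, and Wilson [2] to decompose generic tensors of Gr-rank $r\le n/d$. Taveira Blomenhofer and Lovitz [3] treat $d=3$ under a Kruskal condition. These algorithms read the whole tensor and assume an exact decomposition. The regime of large noise is left open in [1].

Our starting point is that the Gram matrix of the chisel in [1, Section 5.2] depends only on the two-particle reduced density matrix, which can be measured. Density matrices of bounded order cannot suffice, however. If $A$ and $A'$ are elementary with orthogonal subspaces, then $A+A'$ and $A-A'$ have the same $j$-particle density matrices for every $j<d$. We therefore expand the orbit map of $T$ to higher order, and at points other than the identity.

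A single Slater determinant can be learned in polynomial time [4, 5]. Mele and Herasymenko [6] learn states in which all but a few modes are frozen after a Gaussian rotation. A sum of two generic determinants with $d=n/2$ has no frozen mode. Paul, Zhao, and Dai [7] find a nearly closest Slater determinant to an arbitrary state by searching a net, at a cost exponential in $d$. Their output is a single determinant, which ours is not. We know of no earlier polynomial-time method, uniform in $d$, that learns all states of Slater rank two.

Arunachalam and Dutt [8] reduce tomography of states of bounded extent to weak agnostic learning. Our outer iteration follows this principle and classical greedy approximation [9]. Random Gaussian contractions come from the tensor decomposition literature [10], and pruning candidates by near-orthogonality is used for product states in [11]. Lemma 4.1 uses the two-copy rotation behind Bravyi's Gaussianity criterion [12], and it is related to Christiansen's Hilbert–Schmidt bounds [13]. Eliminating one summand at a time, as in Section 3, has a counterpart for Gaussian mixtures [14].

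### Contributions

We count measurements, arithmetic operations, elementary functions, random draws, and eigenvalue and singular value decompositions of $n\times n$ matrices at unit cost. All implied constants are absolute.

**Theorem 1.1 (Approximation).** *Let $L\ge0$ be an integer, $\xi\ge1$, $0<\epsilon<1$, and $k=L+\lceil\log(2\xi/\epsilon)\rceil$. There is a randomized algorithm of cost $n^{O(k)}2^{O(k^3)}$ that, given measurements of any unit tensor $T\in\wedge^dV$, returns with probability at least $0.99$ a tensor $\widehat T$ with*

$$
\min_{|\omega|=1}\|\omega T-\widehat T\|\le\min_{\nu_L(S)\le\xi}\|T-S\|+\epsilon .
$$

*The output is a sum of $2^{O(k)}$ tensors, each with $O(k)$ excitations relative to an explicit reference. In particular, it is an explicit sum of $n^{O(k)}$ elementary tensors.*

The summands of a tensor of low Gr-rank can be arbitrarily large and cancel one another. The second result shows that this is no obstacle.

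**Theorem 1.2 (Structure).** *If $T\in\wedge^dV$ is a limit of tensors of Gr-rank at most $r$, then*

$$
\nu_{2r^2}(T)\le(2r)^{O(r^2)}\|T\|.
$$

**Corollary 1.3.** *For every unit $T$, the algorithm attains, up to a phase and with probability at least $0.99$, the error*

$$
\inf\{\|T-S\|:\ S\text{ has Gr-rank at most }r\}+\epsilon
$$

*at cost $n^{O(k)}2^{O(k^3)}$, where $k=O(r^2\log(2r)+\log(1/\epsilon))$.*

*Proof.* Replacing $S$ by the projection of $T$ onto its span, we may assume $\|S\|\le1$. Now combine the two theorems. ∎

Thus the cost is polynomial in $n$ for fixed $r$ and $\epsilon$, and quasi-polynomial if $r$ and $\log(1/\epsilon)$ are polylogarithmic in $n$. Suppose instead that $T$ is a combination of $r$ unit elementary tensors whose Gram matrix has least eigenvalue at least $\kappa^{-2}$, with $\kappa\ge1$ known. Then $\nu_0(T)\le\kappa\sqrt r$, so the cost is quasi-polynomial in $n$, $r$, $\kappa$, and $1/\epsilon$.

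### Outline

Section 2 fixes notation. Section 3 proves Theorem 1.2. Section 4 presents the algorithm and proves its correctness, assuming that certain quantities can be estimated. Section 5 obtains these estimates from measurements and bounds the cost. Section 6 concludes.

## 2 Preliminaries

### 2.1 Multilinear algebra concepts

We work in $\wedge V=\bigoplus_e\wedge^eV$. Inner products are linear in the second argument. The Euclidean or Frobenius norm is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. All projectors are orthogonal. The projector onto the subspace of an elementary tensor $A$ is $P_A$.

A matrix $g$ acts on $\wedge V$ by $\Lambda(g)(v_1\wedge\dots\wedge v_e)=gv_1\wedge\dots\wedge gv_e$. Its restriction to $\wedge^jV$ is $\Lambda^j(g)$. In terms of the singular values of $g$,

$$
\|\Lambda(g)\|_{\rm op}=\prod_i\max(1,\sigma_i),\qquad \|\Lambda^j(g)\|^2\le\frac{\|g\|^{2j}}{j!}.
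$$

For a unit elementary tensor $A$,

$$
\langle A,\Lambda(g)A\rangle=\det\big(I+(g-I)P_A\big).\tag{2.1}
$$

The operators $AA^*$ with $A\in\wedge^eV$ elementary span all operators on $\wedge^eV$. Indeed, suppose that $\langle A,BA\rangle=0$ for all such $A$. The function $\langle A,BA'\rangle$ is antiholomorphic in the factors of $A$ and holomorphic in those of $A'$. It vanishes on the diagonal, hence everywhere, so $B=0$.

### 2.2 Excitation operators

Let $P$ have any rank $p$, and take an orthonormal basis whose first $p$ vectors span its range. Define $N_P$ on $\wedge V$ by $N_Pe_J=|J\triangle[p]|\,e_J$. Then

$$
z^{N_P}=z^p\Lambda\big(z(I-P)+z^{-1}P\big).\tag{2.2}
$$

From now on $\mathcal V_L(P)\subset\wedge V$ is the spectral subspace $N_P\le L$, and $\Pi_L(P)$ is its projector. Its dimension is at most $(n+1)^L$. The kernel of $N_P$ is spanned by an elementary tensor $A$ with $P_A=P$.

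Let $b_j$ be the wedge product with $e_j$ for $j\le p$, and its adjoint, the contraction with $e_j$, for $j>p$. Then

$$
N_P=\sum_jb_j^*b_j,\qquad \sum_jb_j^*N_Pb_j=N_P(N_P-1).\tag{2.3}
$$

Wedging or contracting with any vector maps $\mathcal V_L(Q)$ into $\mathcal V_{L+1}(Q)$ for every $Q$. It maps an elementary tensor either to zero or to an elementary tensor whose subspace has gained or lost one dimension.

**Lemma 2.1 (Change of reference).** *Let $P,Q$ be projectors and $0<t\le1$.*

1. *For every unit $\phi\in\wedge V$, $\ \langle\phi,N_P\phi\rangle^{1/2}\le\langle\phi,N_Q\phi\rangle^{1/2}+\|P-Q\|$.*
2. *If $P$ and $Q$ have equal rank, then $e^{-tN_P}\preceq e^{t\|P-Q\|^2}e^{-tN_Q/4}$.*
3. *If $P$ and $Q$ have equal rank, then $\|e^{-tN_Q}e^{-tN_P}\|_{\rm op}\le e^{-t\|P-Q\|^2/20}$.*

The proof is in Appendix A.

## 3 Tensors of low Grassmann rank have few excitations

The operators $b_j$ attached to one summand annihilate that summand and keep the others elementary. This allows inductions on the number of summands in which the coefficients never appear.

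**Lemma 3.1 (Mean excitation).** *Let $A_1,\dots,A_m\in\wedge V$ be elementary, with projectors at pairwise distance at most $\Delta$. Every unit $\phi$ in their span satisfies*

$$
\langle\phi,N_{P_{A_i}}\phi\rangle^{1/2}\le m(\Delta+2m)\quad\text{for all }i.
$$

*Proof.* The case $m=1$ is trivial. By symmetry take $i=1$. Write $N=N_{P_{A_1}}=\sum b_j^*b_j$ and $\mu=\langle\phi,N\phi\rangle$.

The vector $b_j\phi$ lies in the span of the nonzero tensors among $b_jA_2,\dots,b_jA_m$. Their projectors have pairwise distance at most $\Delta+2$, and distance at most $\Delta+1$ from $P_{A_1}$. By induction and Lemma 2.1(1),

$$
\langle b_j\phi,Nb_j\phi\rangle\le h^2\|b_j\phi\|^2,\qquad h=(m-1)(\Delta+2m)+\Delta+1 .
$$

Summing over $j$ and using (2.3) gives $\mu^2-\mu\le\langle\phi,N(N-1)\phi\rangle\le h^2\mu$. Hence $\sqrt\mu\le h+1\le m(\Delta+2m)$. ∎

The diameter $\Delta$ that we will need is exponential in $r$. The next lemma moves the dependence on $\Delta$ from the number of excitations into the coefficients.

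Fix projectors $P_1,\dots,P_r$ of rank $d$ at pairwise distance at most $\Delta$. An elementary tensor $A$ is *within $s$ steps* of $P$ if its subspace is obtained from the range of $P$ by adding or removing one dimension at most $s$ times. Then $\|P_A-P\|\le s$ and $A\in\mathcal V_s(P)$.

A finite family $\Psi=(\psi_\alpha)$ in $\wedge V$ has norm $(\sum\|\psi_\alpha\|^2)^{1/2}$. It is *$m$-admissible* if each $\psi_\alpha$ lies in the span of elementary tensors $A_{\alpha,1},\dots,A_{\alpha,m}$, with $A_{\alpha,i}$ within $r-m$ steps of $P_i$.

**Lemma 3.2 (One cluster).** *Let $B=2r^2(\Delta+4r)^2$ and $1\le m\le r$. Every $m$-admissible family is a finite sum of families $\Psi^q$ with $\sum_q\|\Psi^q\|\le B^m\|\Psi\|$. All members of $\Psi^q$ lie in one space $\mathcal V_{2rm}(Q_q)$, where $Q_q$ has rank $d$ and $\|Q_q-P_m\|\le m\Delta$.*

*Proof.* We use induction on $m$. A $0$-admissible family is zero and is the empty sum.

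Let $N_\alpha=\sum_jb_{\alpha j}^*b_{\alpha j}$ be the excitation operator of $A_{\alpha,m}$. For integers $x\ge1$ we have $1/x=\int_0^1y^{x-1}dy$, and $y^{x-1}$ is the mean of $e^{i\theta(x-1)}$ under the Poisson kernel. By Carathéodory's theorem, there is a finitely supported probability distribution $(\mu_\theta)$ with $1/x=\sum_\theta\mu_\theta e^{i\theta(x-1)}$ for $x=1,\dots,n$. Therefore

$$
\psi_\alpha=\psi_\alpha^0+\sum_\theta\mu_\theta\,e^{i\theta(N_\alpha-1)}\sum_jb_{\alpha j}^*\,(b_{\alpha j}\psi_\alpha),\tag{3.1}
$$

where $\psi_\alpha^0$ is the projection of $\psi_\alpha$ onto the span of $A_{\alpha,m}$. The family $(\psi^0_\alpha)$ lies in $\mathcal V_r(P_m)$ and has norm at most $\|\Psi\|$.

The family $\Psi'=(b_{\alpha j}\psi_\alpha)_{\alpha,j}$ is $(m-1)$-admissible, and Lemma 3.1 gives $\|\Psi'\|\le r(\Delta+4r)\|\Psi\|$. Decompose it by induction. Consider one piece $(\phi_{\alpha j})$ with reference $Q$, so that $\|Q-P_m\|\le m\Delta$.

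Put $\eta_\alpha=\sum_jb_{\alpha j}^*\phi_{\alpha j}$. This vector lies in $\mathcal V_{2r(m-1)+1}(Q)$. By Lemma 2.1(1),

$$
\langle\eta_\alpha,N_\alpha\eta_\alpha\rangle^{1/2}\le(2r+r\Delta+r)\|\eta_\alpha\|.
$$

Since $\|\eta_\alpha\|^2=\sum_j\langle b_{\alpha j}\eta_\alpha,\phi_{\alpha j}\rangle$, the Cauchy–Schwarz inequality yields

$$
\|\eta_\alpha\|\le r(\Delta+3)\Big(\sum_j\|\phi_{\alpha j}\|^2\Big)^{1/2}.
$$

It remains to apply the unitary $e^{i\theta N_\alpha}$. One step changes a projector by $\pm uu^*$. It changes the excitation operator by the commuting operator $\pm(1-2n_u)$, where $n_u$ is contraction followed by wedging with $u$. Hence $e^{i\theta N_\alpha}$ is $e^{i\theta N_{P_m}}$ times at most $r-1$ factors of the form $c+c'n_u$. Each such factor adds at most two excitations relative to $Q$.

By (2.2), $e^{i\theta N_{P_m}}$ is a multiple of $\Lambda(g_\theta)$, where $g_\theta$ is unitary, commutes with $P_m$, and does not depend on $\alpha$. Thus all $e^{i\theta N_\alpha}\eta_\alpha$ lie in $\mathcal V_{2rm}(g_\theta Qg_\theta^*)$. This new reference has the same distance from $P_m$ as $Q$.

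Substituting into (3.1), the norms of the pieces sum to at most

$$
\big(1+r^2(\Delta+4r)(\Delta+3)B^{m-1}\big)\|\Psi\|\le B^m\|\Psi\|.\qquad∎
$$

*Proof of Theorem 1.2.* Norms on $\wedge^dV$ are continuous, so we may assume that $T$ is a sum of at most $r$ elementary tensors. We group their projectors into clusters of diameter at most $\Delta$, starting with singletons and $\Delta=0$.

Write $h=r(\Delta+2r)$. While two clusters contain members at distance at most $60rh$, merge them and replace $\Delta$ by $2\Delta+60rh$. There are fewer than $r$ merges, and each multiplies $\Delta+2r$ by at most $62r^2$. Hence $\Delta\le(2r)^{O(r)}$ at the end.

Let $\phi,\phi'$ be unit vectors in the spans of two different clusters, and let $P,P'$ be members of these clusters. Put $L=64r^2h^2$. By Lemma 3.1 and Markov's inequality, $\phi$ is within $1/(8r)$ of $\mathcal V_L(P)$, and likewise for $\phi'$. By Lemma 2.1(3),

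$$
\|\Pi_L(P)\Pi_L(P')\|_{\rm op}\le e^{2L-180r^2h^2}\le\frac1{4r}.
$$

Thus $|\langle\phi,\phi'\rangle|\le1/(2r)$. If $T=\sum_cT_c$ is the splitting by clusters, it follows that

$$
\|T\|^2\ge\sum_c\|T_c\|^2-\frac1{2r}\Big(\sum_c\|T_c\|\Big)^2\ge\frac1{2r}\Big(\sum_c\|T_c\|\Big)^2 .
$$

Apply Lemma 3.2 with $m=r$ to each one-member family $(T_c)$, repeating projectors if necessary, and project the pieces onto $\wedge^dV$. This gives $\nu_{2r^2}(T)\le\sqrt{2r}\,B^r\|T\|$. ∎

## 4 An algorithm for Grassmann approximation

Let $R\in\wedge^dV$ with $\|R\|\le1$. It will be the residual of the current approximation. The quantity

$$
u_t(P)=\langle R,e^{-tN_P}R\rangle
$$

measures the mass of $R$ near $P$. The main task is to locate a reference $P$ for which $u_1(P)$ is not too small. We do so by repeatedly halving an upper bound on the squared distance to $P$.

### 4.1 The key ingredients

Fix a projector $Q$ of rank $d$ and $0<t\le1$. Put $z=e^{-t}$ and $s=(e^{2t}-1)^{1/2}$. For $n\times n$ matrices $x$ and $w$, define, wherever the inverse exists,

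$$
E_Q(x)=\det(I-xQ)\,\Lambda\big(I+(I-xQ)^{-1}x\big),
$$

$$
M(w)=z^{N_Q/2}E_Q(sw)z^{N_Q/2},\qquad F(w)=\langle R,M(w)R\rangle .
$$

The next lemma gives a dimension-free growth bound for $F$. It also shows that a reference carrying mass makes this bound nearly tight at a corresponding point.

**Lemma 4.1 (Generating polynomial).** *Let $R\in\wedge^eV$, for any $e$, with $\|R\|\le1$.*

1. *There are operators $G_j$ on $\wedge^jV$ with*
$$F(w)=\sum_j\operatorname{tr}\big(G_j\Lambda^j(w)\big),\qquad\sum_j\|G_j\|^2\le1.$$
*In particular, $F$ is a polynomial and $|F(w)|\le e^{\|w\|^2/2}$.*
2. *If $t$ is below an absolute constant, then for every $P$ of rank $d$ there is a matrix $w_P$ with*
$$\|w_P-\sqrt{2t}\,(P-Q)\|=O(t^{3/2})\|P-Q\|,\qquad F(w_P)\ge u_t(P)\,e^{(t-t^2)\|P-Q\|^2}.$$

*Proof.* *Property 1.* For a unit elementary tensor $A$, equation (2.1) gives

$$
\langle A,E_Q(x)A\rangle=\det\big(I+x(P_A-Q)\big)=\sum_j\operatorname{tr}\big(\Lambda^j(P_A-Q)\Lambda^j(x)\big).\tag{4.1}
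$$

The operators $AA^*$ span, and the minors of $w$ are linearly independent. Hence there are unique linear maps $\rho\mapsto G_j(\rho)$ with

$$
\operatorname{tr}(\rho E_Q(sw))=\sum_j\operatorname{tr}\big(G_j(\rho)\Lambda^j(w)\big).
$$

They satisfy $G_j(AA^*)=s^j\Lambda^j(P_A-Q)$, so they preserve Hermitian operators.

Embed $\wedge^eV\otimes\wedge^eV$ isometrically in $\wedge^{2e}(V\oplus V)$. Let $\mathbf Q=Q\oplus Q$ and $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. We claim that

$$
\sum_j\operatorname{tr}\big(G_j(\rho)G_j(\rho')\big)=\operatorname{tr}\big((\rho\otimes\rho')E_{\mathbf Q}(s\Omega)\big).\tag{4.2}
$$

By bilinearity it suffices to take $\rho=AA^*$ and $\rho'=A'A'^*$. Then both sides equal $\det(I+s^2(P_A-Q)(P_{A'}-Q))$. For the right side, use (4.1) on $V\oplus V$ and take a Schur complement.

The matrix $O=z(I+s\Omega)$ is unitary and commutes with $\mathbf Q$. The matrix $I+(I-s\Omega\mathbf Q)^{-1}s\Omega$ equals $zO$ on the range of $\mathbf Q$ and $z^{-1}O$ on its kernel. Moreover, $\det(I-s\Omega\mathbf Q)=z^{-2d}$. By (2.2),

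$$
E_{\mathbf Q}(s\Omega)=z^{-N_{\mathbf Q}/2}\Lambda(O)z^{-N_{\mathbf Q}/2}.
$$

Take $\rho=\rho'=z^{N_Q/2}RR^*z^{N_Q/2}$ and $G_j=G_j(\rho)$. Then (4.2) becomes

$$
\sum_j\|G_j\|^2=\langle R\otimes R,\Lambda(O)(R\otimes R)\rangle\le1 .
$$

The growth bound follows from the Cauchy–Schwarz inequality and $\|\Lambda^j(w)\|^2\le\|w\|^{2j}/j!$.

*Property 2.* Write $g_P=z(I-P)+z^{-1}P$, and define

$$
y=g_Q^{-1/2}g_Pg_Q^{-1/2}-I=(z^{-1}-z)\,g_Q^{-1/2}(P-Q)g_Q^{-1/2}.
$$

Then $\|y\|_{\rm op}=O(t)$ and $\|y-2t(P-Q)\|=O(t^2)\|P-Q\|$. Put $x=y(I+Qy)^{-1}$ and $w_P=x/s$. Since $s=\sqrt{2t}\,(1+O(t))$, the first estimate follows.

We have $I-xQ=(I+yQ)^{-1}$ and $(I-xQ)^{-1}x=y$. By (2.2), $\Lambda(I+y)=z^{-N_Q/2}z^{N_P}z^{-N_Q/2}$. Hence

$$
F(w_P)=u_t(P)/\det(I+yQ).
$$

Let the columns of $U$ be an orthonormal basis of the range of $Q$, and let $A$ be their wedge product. By (2.1) and (2.2),

$$
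\det(I+yQ)=\langle A,z^{N_P}A\rangle=\det\big(I-(1-z^2)U^*(I-P)U\big)\le e^{-(1-z^2)\|P-Q\|^2/2}.
$$

This determinant is positive, and $(1-z^2)/2\ge t-t^2$. ∎

To find points where the growth bound is nearly tight, we contract Taylor coefficients with random vectors.

**Lemma 4.2 (Random contraction).** *Let $H\ne0$ be a $j$-linear form on a finite-dimensional Hilbert space. Let $v$ be a unit vector with $|H(v,\dots,v)|^2\ge\lambda^{-j}\|H\|^2$, where $\lambda\ge1$. Choose one argument uniformly at random, and insert independent standard complex Gaussian vectors in all others. With probability at least $e^{-O(\lambda j)}$, the resulting linear form $h$ satisfies $|h(v)|^2>\|h\|^2/(2\lambda)$.*

*Proof.* Normalize $\|H\|=1$. A standard complex Gaussian vector $g$ satisfies $|\langle v,g\rangle|^2\ge4\lambda$ with probability $e^{-4\lambda}$. Conditioned on this event, its second moment matrix is $I+4\lambda vv^*$. For independent vectors conditioned in this way, set

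$$
Z_i=\mathbb E\|H(g_1,\dots,g_i,\cdot)\|^2,\qquad Y_i=\mathbb E\|H(g_1,\dots,g_i,v,\cdot)\|^2 .
$$

Then $Z_0=1$, $Z_{i+1}=Z_i+4\lambda Y_i$, and $Z_j\ge(1+4\lambda)^j\lambda^{-j}\ge4^j$. So some $i<j$ has $Y_i\ge3Z_i/(4\lambda)$.

With probability $1/j$, argument $i+1$ is left free. In that case, let $X=|h(v)|^2-\|h\|^2/(2\lambda)$, and let $\mathcal E$ be the event that the first $i$ vectors meet the condition above. Then

$$
\mathbb E[X1_{\mathcal E}]=e^{-4\lambda i}\Big(Y_i-\frac{Z_i}{2\lambda}\Big)\ge\frac{e^{-4\lambda j}}{4\lambda}.
$$

Iterating the bound $\mathbb E\|Cg\|^4\le2\|C\|^4$, valid for every matrix $C$, gives $\mathbb E\|h\|^4\le2^j$. Since $X\le\|h\|^2$, the Cauchy–Schwarz inequality gives $\Pr(X>0)\ge e^{-8\lambda j}2^{-j}/(16\lambda^2)$. ∎

Fix $\gamma=10^{-4}$ and an integer $\ell\ge10^6$. The shifted function

$$
F_w(y)=F(w+y)\,e^{-\langle w,y\rangle-\|w\|^2/2}
$$

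also satisfies $|F_w(y)|\le e^{\|y\|^2/2}$. Let $H_{w,j}$ be the symmetric $j$-linear form representing its Taylor term of degree $j$.

The *local search* starts at $w=0$ and repeats the following step $\lceil12\lambda/\gamma\rceil$ times. Here $\lambda=C_0\ell$ for a large absolute constant $C_0$.

1. Choose $j\le33\ell$ uniformly, and estimate $H_{w,j}$ with Frobenius error at most $\frac12(3\ell)^{-j/2}$.
2. Contract the estimate as in Lemma 4.2. Write the normalized linear form as $\langle a,\cdot\rangle$ with $\|a\|=1$, taking any unit $a$ if the form is zero.
3. Replace $w$ by $w+\omega\sigma a$, where $\sigma^2=\gamma\ell/(4\lambda)$ and $\omega$ is uniform in $\{\pm1,\pm i\}$.

It returns all iterates.

**Lemma 4.3 (Local search).** *Suppose that $\|w_*\|^2\le3\ell$ and $|F(w_*)|\ge\exp(\|w_*\|^2/2-\gamma\ell/4)$. With probability at least $2^{-O(\ell^3)}$, some iterate satisfies $\|w-w_*\|^2\le\gamma\ell$.*

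*Proof.* Put $y=w_*-w$ and $m=\|y\|^2$, and suppose that $\gamma\ell<m\le3\ell$. We show that one step lowers $m$ by at least $\sigma^2$ with probability at least $2^{-O(\ell^2)}$. At most $12\lambda/\gamma=O(\ell)$ such steps are needed, so this proves the lemma.

First, we find a large Taylor term. We have $|F_w(y)|\ge e^{m/2-\gamma\ell/4}\ge e^{m/4}$. Cauchy's estimate bounds $f_j=H_{w,j}(y,\dots,y)$ by $|f_j|\le(em/j)^{j/2}$. Thus the terms with $j<m/100$ contribute at most $e^{0.04m}$, and those with $j>11m$ contribute at most $1$. Since $m\ge100$, some $j\in[m/100,11m]$ has $|f_j|\ge1$.

Second, we bound $\|H_{w,j}\|$. Extend $G_i$ by zero from the skew-symmetric subspace to $V^{\otimes i}$. The term of degree $i$ in $y'\mapsto F(w+y')$ is

$$
\sum_p\binom{i+p}{i}\operatorname{tr}\big(G_{i+p}\,(y'^{\otimes i}\otimes w^{\otimes p})\big).
$$

By skew-symmetry, $w^{\otimes p}$ may be replaced by $\Lambda^p(w)$. The corresponding form therefore has norm at most

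$$
2^i\sum_p\frac{(2\|w\|)^p}{\sqrt{p!}}\le2^{i+1}e^{4\|w\|^2}.
$$

Multiplying by the series of $e^{-\langle w,y'\rangle}$ gives $\|H_{w,j}\|\le2^{j+1}e^{4\|w\|^2+\|w\|}$. This is $2^{O(j)}$, because $\|w\|^2\le12\ell$ and $j\ge\gamma\ell/100$.

The estimated form thus has norm $2^{O(j)}$, and its value at $v=y/\sqrt m$ has modulus at least $\frac12(3\ell)^{-j/2}$. Lemma 4.2 applies if $C_0$ is large enough. So, with probability at least $2^{-O(\ell^2)}$, the step chooses this $j$ and obtains $|\langle a,y\rangle|^2\ge m/(2\lambda)$. One of the four phases then has $\operatorname{Re}\langle\omega a,y\rangle\ge\sqrt{m/(4\lambda)}\ge\sigma$. For this phase, $\|y-\omega\sigma a\|^2\le m-\sigma^2$. ∎

### 4.2 Locating a reference

Let $k\ge1$ be an integer, $\ell=10^6k$, and $\tau=e^{-5\gamma\ell}$. Let $t_0$ be a sufficiently small absolute constant, and let $p$ be the permitted failure probability.

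**Algorithm 4.1 (Reference search).**

- **S0.** Let the list consist of one projector of rank $d$, and set $D=n$.
- **S1.** If $D<\ell/t_0$, return the list. Otherwise set $t=\ell/D$.
- **S2.** For each listed $Q$, run the local search $2^{O(k^3)}\log(n/p)$ times. For each iterate $w$, form a candidate $Q'$: a rank-$d$ projector nearest to $Q+w/\sqrt{2t}$. It is obtained from the top $d$ eigenvectors of the Hermitian part.
- **S3.** Estimate each $u_{t/4}(Q')$ within $\tau/4$. Discard the candidates whose estimate is below $3\tau/4$.
- **S4.** Replace the list by a maximal set of remaining candidates with pairwise squared distances greater than $D/8$. Halve $D$ and go to S1.

**Proposition 4.4.** *Every list in Algorithm 4.1 has size $2^{O(k)}$. There are explicit $L'=O(k)$ and $\beta=2^{-O(k)}$ with the following property. If $u_1(P)\ge e^{-k}$ for some $P$ of rank $d$, then with probability at least $1-p$ the returned list contains a $Q$ with $\|\Pi_{L'}(Q)R\|\ge\beta$.*

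*Proof.* Let $Q_1,\dots,Q_m$ be the list after S4, and put $B_i=e^{-tN_{Q_i}/8}$. By S3, $\|B_iR\|^2\ge\tau/2$. By Lemma 2.1(3), $\|B_iB_j\|_{\rm op}\le e^{-\ell/1280}\le\tau/4$ for $i\ne j$. Hence

$$
\frac{m\tau}2\le\Big\|\sum_iB_i^2\Big\|_{\rm op}=\big\|[B_iB_j]_{i,j}\big\|_{\rm op}\le1+\frac{m\tau}4,
$$

so $m\le4/\tau$.

Next we show that the list always contains a $Q$ with $\|P-Q\|^2\le D$. This holds initially. Suppose it holds at S1. Since $u_t(P)\ge u_1(P)$, Lemma 4.1 gives $\|w_P\|^2\le3\ell$ and

$$
F(w_P)\ge\exp\big(\|w_P\|^2/2-k-O(t_0)\ell\big)\ge\exp\big(\|w_P\|^2/2-\gamma\ell/4\big).
$$

By Lemma 4.3, except with probability $p/n$, some iterate satisfies $\|w-w_P\|^2\le\gamma\ell$. For this iterate,

$$
\|Q+w/\sqrt{2t}-P\|\le\sqrt{\gamma D/2}+O(t_0)\sqrt D\le\sqrt{\gamma D}.
$$

Its candidate therefore has $\|Q'-P\|^2\le4\gamma D$. Lemma 2.1(2) gives $u_{t/4}(Q')\ge e^{-4\gamma\ell-k}\ge\tau$, so this candidate survives S3. After S4, some listed projector is within $\sqrt{D/8}+\sqrt{4\gamma D}\le\sqrt{D/2}$ of $P$. There are $O(\log n)$ rounds, and never more than $n$, so the total failure probability is at most $p$.

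At termination, put $K=k+\ell/t_0$. Lemma 2.1(2) gives $u_{1/4}(Q)\ge e^{-K}$ for some listed $Q$. With $L'=\lceil4K+4\rceil$, we have $u_{1/4}(Q)\le\|\Pi_{L'}(Q)R\|^2+e^{-K-1}$. Thus $\beta^2=e^{-K}/2$ works. ∎

### 4.3 The high-level algorithm

Let $k$ be as in Theorem 1.1. We run Algorithm 4.1 with parameter $4k$, and take $L'$ and $\beta$ from Proposition 4.4. The *basis tensors* of a reference $Q$ are the $e_J\in\wedge^dV$ with at most $L'$ excitations, in a basis adapted to $Q$. Put $\beta'=\beta^2(n+1)^{-L'}$.

**Algorithm 4.2 (Grassmann approximation).**

- **S0.** Set $\widehat T=0$ and run Algorithm 4.1 on $T$. Estimate $|\langle A,T\rangle|^2$ within $\beta'/4$ for the basis tensors $A$ of all listed references. If all estimates are below $3\beta'/4$, return $0$. Otherwise let $A_0$ have the largest estimate, and fix the phase of $T$ by $\langle A_0,T\rangle>0$.
- **S1.** Put $R=T-\widehat T$, and estimate $\operatorname{Re}\langle R,\widehat T\rangle$ within $\epsilon^2/8$. If the estimate is below $-\epsilon^2/4$, multiply $\widehat T$ by $1-\epsilon^2/32$ and repeat S1.
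- **S2.** Run Algorithm 4.1 on $R$. For each listed $Q$, compute an estimate $W_Q\in\mathcal V_{L'}(Q)\cap\wedge^dV$ of $\Pi_{L'}(Q)R$ with error at most $\beta/4$.
- **S3.** If some $\|W_Q\|\ge3\beta/4$, add this $W_Q$ to $\widehat T$ and go to S1. Otherwise return $\widehat T$.

**Proposition 4.5.** *Suppose that all estimates meet their tolerances and all calls to Algorithm 4.1 succeed. Then Algorithm 4.2 makes $2^{O(k)}$ updates, and its output satisfies the conclusions of Theorem 1.1.*

*Proof.* Initially $\|R\|=1$. We show that every update lowers $\|R\|$, so that $\|R\|\le1$ and $\|\widehat T\|\le2$ throughout.

An update in S1 has $\operatorname{Re}\langle R,\widehat T\rangle\le-\epsilon^2/8$. With $c=\epsilon^2/32$, it lowers $\|R\|^2$ by at least $c\epsilon^2/4-4c^2=\epsilon^4/256$. An update in S3 lowers $\|R\|^2$ by

$$
\|\Pi_{L'}(Q)R\|^2-\|\Pi_{L'}(Q)R-W_Q\|^2\ge\frac{3\beta^2}{16}.
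$$

This bounds the number of updates and gives the stated form of the output.

At termination, whether in S0 or in S3, we have $\operatorname{Re}\langle R,\widehat T\rangle\ge-\epsilon^2/2$, and every listed $Q$ has $\|\Pi_{L'}(Q)R\|<\beta$. By Proposition 4.4, $u_1(P)<e^{-4k}$ for all $P$ of rank $d$. Hence

$$
\|\Pi_L(P)R\|^2\le e^Lu_1(P)<\frac{\epsilon^4}{4\xi^2}.
$$

Consequently, $|\langle R,S\rangle|\le\epsilon^2/2$ whenever $\nu_L(S)\le\xi$. For every such $S$,

$$
\|R\|^2=\operatorname{Re}\langle R,T-S\rangle+\operatorname{Re}\langle R,S\rangle-\operatorname{Re}\langle R,\widehat T\rangle\le\|R\|\,\|T-S\|+\epsilon^2 .
$$

This implies $\|R\|\le\|T-S\|+\epsilon$. The set of competitors $S$ is invariant under phases, so the choice made in S0 does not affect the minimum. ∎

## 5 Implementation with measurements

Every required estimate reduces to the function $\chi_T(g)=\langle T,\Lambda(g)T\rangle$.

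### 5.1 Evaluating $\chi_T$

**Lemma 5.1.** *For any matrix $g$ and $0<\delta,p<1$, the value $\chi_T(g)$ can be estimated within $\delta\|\Lambda(g)\|_{\rm op}$, with failure probability $p$, from $O(\delta^{-2}\log(2/p))$ measurements.*

*Proof.* If $g$ is unitary, measure in an eigenbasis and multiply the eigenvalues indexed by the outcome. The result has modulus one and mean $\chi_T(g)$.

In general, take a singular value decomposition $g=U\Sigma W^*$. Choose independent phases $\omega_i=e^{\pm i\theta_i}$ with mean $\min(\sigma_i,1/\sigma_i)$. Put $h_i=\omega_i$ if $\sigma_i\le1$, and $h_i=\overline{\omega_i}$ otherwise. Let $c=\prod_{\sigma_i>1}\sigma_i\omega_i$. Evaluating on each $e_J$ shows that $\Lambda(\Sigma)=\mathbb E[c\,\Lambda(\operatorname{diag}h)]$. Hence

$$
\Lambda(g)=\mathbb E\big[c\,\Lambda(U\operatorname{diag}(h)W^*)\big],\qquad |c|=\|\Lambda(g)\|_{\rm op}.
$$

The matrix inside $\Lambda$ is unitary, so one measurement gives an unbiased estimator of modulus $|c|$. Apply Hoeffding's inequality. ∎

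### 5.2 Overlaps and residuals

Let the unit elementary tensors $A$ and $A_0$ be the wedge products of the orthonormal columns of $U$ and $U_0$. Then

$$
\chi_T(UU^*)=|\langle A,T\rangle|^2,\qquad \chi_T(U_0U^*)=\langle T,A_0\rangle\langle A,T\rangle .
$$

The first identity implements S0 of Algorithm 4.2. After S0, $\langle T,A_0\rangle\ge n^{-O(k)}$. The second identity then gives any overlap $\langle A,T\rangle$ within $\delta$, at cost $n^{O(k)}\delta^{-2}\log(2/p)$.

The tensor $\widehat T$ is always an explicit sum of $n^{O(k)}$ elementary tensors of norm at most two. Inner products between elementary tensors are determinants. We can therefore estimate $\langle R,\widehat T\rangle$ and the coordinates of the $W_Q$. Moreover,

$$
\chi_R(g)=\chi_T(g)-\langle\Lambda(g)^*\widehat T,T\rangle-\langle T,\Lambda(g)\widehat T\rangle+\chi_{\widehat T}(g).
$$

Both $\Lambda(g)$ and its adjoint map elementary tensors to elementary tensors or to zero. Thus Lemma 5.1 extends to $\chi_R$, at an additional cost factor $n^{O(k)}$. By (2.2), this covers the estimates of $u_{t/4}$.

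### 5.3 Taylor coefficients

The operator $M(w)$ is an explicit scalar multiple of some $\Lambda(g)$. By Lemma 4.1(1), its numerical radius on each $\wedge^eV$ is at most $e^{\|w\|^2/2}$. So its operator norm is at most $2e^{\|w\|^2/2}$. Consequently, Section 5.2 evaluates $F_w(y)$ within $2\delta e^{\|y\|^2/2}$.

If $I-s(w+y)Q$ is singular, we replace $w+y$ by a sufficiently close scalar multiple. All but finitely many multiples avoid the singularity. The growth bound and Cauchy's estimate control the resulting error.

A Taylor monomial $y^\alpha$ of degree $j$ involves at most $j$ variables. Its coefficient is the mean of $F_w(y)y^{-\alpha}$ when these variables are independent uniform phases and the others are zero. At such points, $|F_w(y)|\le e^{j/2}$. The form $H_{w,j}$ has $n^{2j}$ entries, and $j=O(k)$. Hence $(nk)^{O(k)}$ random evaluations, with $\delta=(nk)^{-O(k)}$, give the tolerance required by the local search. A further logarithmic factor controls the failure probability.

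### 5.4 Total cost

*Proof of Theorem 1.1.* Algorithm 4.2 makes $2^{O(k)}$ calls to Algorithm 4.1. Each call has $O(\log n)$ rounds with lists of size $2^{O(k)}$. Each listed reference leads to $2^{O(k^3)}\log(n/p)$ local search steps. Each step, and each other estimate, costs $(nk)^{O(k)}$ up to a logarithmic factor.

Give every estimate and every search a failure probability $p=n^{-Ck}2^{-Ck^3}$, with $C$ large enough for a union bound. Stop the algorithm if it exceeds the resulting budget of $n^{O(k)}2^{O(k^3)}$. With probability at least $0.99$ nothing fails, and Proposition 4.5 applies. ∎

## 6 Conclusions

For fixed rank and accuracy, a unit skew-symmetric tensor can be approximated from measurements, within $\epsilon$ of its best low Gr-rank approximation, in time polynomial in the number of orbitals. This holds for every order and includes degenerate decompositions and their limits.

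The result is theoretical. The constants are large, and we report no numerical experiments. The algorithm does not return a decomposition of length $r$, and its exponent grows with $\log(1/\epsilon)$. We do not know whether either restriction can be removed when $r$ is fixed. A bound $\nu_L(T)\le2^L\|T\|$ with $L$ polylogarithmic in $r$ would make the cost quasi-polynomial in $r$ without any conditioning assumption. Whether such a bound holds remains open.

## Appendix A. Proof of Lemma 2.1

*Property 1.* Let $\delta(x)$ be the differential of $\Lambda$ at the identity in the direction $x$, and define the matrix $\Gamma$ by $\operatorname{tr}(\Gamma x)=\langle\phi,\delta(x)\phi\rangle$. For a unit vector $u$, the operator $\delta(uu^*)$ is a projector. Hence $0\preceq\Gamma\preceq I$. Since $N_P=\operatorname{tr}P+\delta(I-2P)$,

$$
\langle\phi,N_P\phi\rangle=\|P-\Gamma\|^2+\operatorname{tr}(\Gamma-\Gamma^2).
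$$

The last term is nonnegative and independent of $P$. The triangle inequality gives the claim.

For the other properties we use the CS decomposition [15]. Since the ranks are equal, $V$ is an orthogonal sum of lines on which $P=Q$, and planes on which $P$ and $Q$ have rank one and make an angle $\theta_j\in(0,\pi/2]$. We have $\|P-Q\|^2=2\sum_j\sin^2\theta_j$.

The space $\wedge V$ is the tensor product of the exterior algebras of these summands, and the exponentials of $N_P$ and $N_Q$ factor accordingly. On a line, $N_P=N_Q\in\{0,1\}$. On a plane, $N_P=N_Q=1$ in degrees zero and two. In degree one, $N_P=2(I-P)$ and $N_Q=2(I-Q)$.

*Property 2.* We bound $\|e^{N_Q/8}e^{-N_P/2}\|_{\rm op}^2$. It is at most one on lines, and in degrees zero and two. In degree one of a plane, write $x=(x_1,x_2)$ in a basis adapted to $P$, and put $y=e^{-N_P/2}x=(x_1,x_2/e)$. Then

$$
\|e^{N_Q/8}y\|^2\le\|y\|^2+\|(I-Q)y\|^2\le(1+2\sin^2\theta)|y_1|^2+3|y_2|^2\le(1+2\sin^2\theta)\|x\|^2 .
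$$

Multiplying over the planes gives $e^{-N_P}\preceq e^{\|P-Q\|^2}e^{-N_Q/4}$. The function $x\mapsto x^t$ is operator monotone for $0<t\le1$ [15], which proves the claim.

*Property 3.* Put $a=1-e^{-4t}$, so that $0.98t\le a\le1$. In degree one of a plane, let $y=e^{-tN_P}x$ and $y'=e^{-tN_Q}y$. We have

$$
(I-P)+(I-Q)\succeq(1-\cos\theta)I\succeq\tfrac12\sin^2\theta\,I .
$$

Therefore

$$
\|y'\|^2\le\|x\|^2-a\|(I-P)y\|^2-a\|(I-Q)y\|^2\le\|x\|^2-\tfrac a2\sin^2\theta\,\|y'\|^2 .
$$

So the operator norm in this degree is at most $e^{-a\sin^2\theta/8}$. In degrees zero and two it is $e^{-2t}$, which is smaller. On lines it is at most one. The product over all summands is at most $e^{-a\|P-Q\|^2/16}\le e^{-t\|P-Q\|^2/20}$. ∎

## References

1. N. Vannieuwenhoven. A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors. arXiv:2410.14486.
2. P. A. Brooksbank, M. D. Kassabov, and J. B. Wilson. Detecting null patterns in tensor data. arXiv:2408.17425.
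3. A. Taveira Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
4. S. Aaronson and S. Grewal. Efficient tomography of non-interacting-fermion states. TQC 2023.
5. A. Christensen and A. Zhao. Learning fermionic linear optics with Heisenberg scaling and physical operations. arXiv:2602.05058.
6. A. A. Mele and Y. Herasymenko. Efficient learning of quantum states prepared with few fermionic non-Gaussian gates. *PRX Quantum* 6, 2025.
7. N. Paul, H. Zhao, and D. D. Dai. Learning the closest Slater determinant. arXiv:2607.20623.
8. S. Arunachalam and A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.
9. R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
10. T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
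11. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. STOC 2025.
12. S. Bravyi. Lagrangian representation for fermionic linear optics. *Quantum Inf. Comput.* 5, 2005.
13. M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. *Comm. Math. Phys.* 405, 2024.
14. A. Liu and A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.
15. R. Bhatia. *Matrix Analysis*. Springer, 1997.
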